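\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\MM}{\mathcal{M}_0}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FWER}{\mathrm{FWER}}

\begin{document}
\title{Sharp Conditions for Covariate Adaptive Family-wise Error Rate Control under Independence and Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariate adaptive procedure of Zhou, Zhang and Chen fits its weights to the p-values that it then tests. Its family-wise error rate (FWER) is known to be at most $\alpha$ plus a vanishing remainder, provided that the hypotheses are independent, the covariates have more than eight moments, and the quasi-likelihood has a unique nondegenerate interior maximizer. We show that the unmodified procedure controls the FWER with no remainder. For independent uniform null p-values, this holds once the number of true nulls exceeds a constant multiple of $\alpha^{-2}dK\log K$, where $d$ is the number of covariates and $K$ bounds the ratio of the weights. No condition is placed on the covariates or the likelihood, and the threshold is optimal up to a constant. We also establish the validity under weak dependence that those authors anticipated. Any rate of strong mixing suffices if the maximizer is unique. Without uniqueness, a variance condition and $\beta$-mixing of order $\ell^{-\rho}$ suffice for every $\rho>1$, but not for $\rho=1$. Finally, the remainder in their theorem is $O(m^{-1})$ for $m$ hypotheses under four moments, and this order is attained.
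\end{abstract}

\section{Introduction}

A genome-wide association study tests millions of hypotheses, and its findings are usually reported under control of the family-wise error rate (FWER), the probability of rejecting at least one true null. Each hypothesis comes with covariates, such as functional annotations, that indicate how promising it is. Weighted Bonferroni procedures \citep{GRW} turn such information into power. When the weights are estimated from the p-values under test, however, overfitting may inflate the error rate.

\citet{ZZC} proposed to fit a logistic two-group model to censored p-values and to normalize the resulting weights by an estimate of their total over the true nulls. The method uses all the data and needs a single fit, and they applied it to nine million variants. Their Theorem~1 states that, for $m$ independent hypotheses,
\begin{equation}\label{eq-old}
\FWER\le \alpha+J_m,\qquad
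J_m=\begin{cases}o(\alpha m^{(1-q)/4}),&2\le q\le 2+\sqrt5,\\ O(\alpha m^{-q/(1+q)}),&q>2+\sqrt5,\end{cases}
\end{equation}
when the covariates have more than $4q$ moments and the limiting quasi-likelihood has a unique, interior and nondegenerate maximizer. The bound does not give $\FWER\le\alpha$ for any $m$. Its conditions fail under the complete null as soon as the model has an intercept (Example~\ref{ex}). The extension to weak dependence, which matters because of linkage disequilibrium, was left open in their Section~3.

Other work obtains finite-sample guarantees by separating a p-value from its own weight. \citet{IH} learn the weights of each fold from the remaining folds; their Bonferroni procedure allows any dependence within known independent folds. \citet{ZZ} use leave-one-out weights for the false discovery rate; see also \citet{IWR}. \citet{SJ} build weights from sufficient statistics in the linear model, and \citet{YG} allocate the level by screening statistics given which the p-values remain valid. Without covariates, plug-in Bonferroni procedures were studied by \citet{Guo}, by \citet{FG}, who also treat weak dependence, and by \citet{GS} under block dependence. None of these results covers weights fitted in-sample. The closest analysis of such weights is that of \citet{LB}, who bound the excess false discovery rate by a Rademacher complexity. To our knowledge, (\ref{eq-old}) is still the best guarantee for the procedure of \citet{ZZC}.

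We leave that procedure unchanged and make three contributions.
\begin{itemize}
\item Under independence, we prove $\FWER\le\alpha$ in finite samples, for arbitrary covariates and any estimator based on censored p-values. We determine the required number of hypotheses up to an absolute constant (Theorems~\ref{thm-finite} and~\ref{thm-lower}).
\item Under weak dependence, we prove $\limsup\FWER\le1-e^{-\alpha}<\alpha$ without moment conditions (Theorem~\ref{thm-dep}). One part of this theorem contains the setting of (\ref{eq-old}). The other needs no identifiability, and its mixing exponent is sharp (Proposition~\ref{prop-sharp}).
\item We show that $J_m=O(\alpha/m)$ under four moments, and that this is the best possible order (Theorem~\ref{thm-J}). Thus the change of rate at $q=2+\sqrt5$ in (\ref{eq-old}) belongs to the bound and not to $J_m$.
\end{itemize}

\section{Methodology}

\subsection{The setup}
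Hypothesis $i$ has a p-value $p_i$ and a covariate $x_i\in\mathbb R^d$. The set $\MM$ of true nulls is nonrandom and has $m_0$ elements. Let $V$ be the number of false rejections, so that $\FWER=\PP(V\ge1)$, and let $\alpha\in(0,1)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\vee$ and $\wedge$ for maximum and minimum. The positive constants $c$ and $C$ may change between occurrences.

\subsection{The procedure}\label{sec-proc}
We recall the procedure of \citet{ZZC}. Fix $\gamma,k\in(0,1)$ and a compact set $\BB\subset\mathbb R^d$. Put $y_i=\I(p_i>\gamma)$, $z_i=(x_i,y_i)$ and
\[
\pi_\beta(x)=(1+e^{-x^\T\beta})^{-1},\qquad \mu_\beta(x)=1-\gamma^k+(\gamma^k-\gamma)\pi_\beta(x).
\]
The quasi-maximum likelihood estimator (quasi-MLE) $\hat\beta$ maximizes $L_m(\beta)=\sum_i l(\beta;z_i)$ over $\BB$, where
\[
l(\beta;z_i)=y_i\,\phi(x_i^\T\beta)+\log\{1-\mu_\beta(x_i)\},\qquad \phi(x^\T\beta)=\log\frac{\mu_\beta(x)}{1-\mu_\beta(x)} .
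\]
Ties are broken by any rule based on $z_1,\dots,z_m$. The function $\phi$ is bounded, strictly increasing and Lipschitz. Winsorizing $\pi_\beta$ to $[\varepsilon_1,\varepsilon_2]\subset(0,1)$ and raising the odds $(1-\pi_\beta)/\pi_\beta$ to the power $1/(1-k)$ gives the weight
\[
w_\beta(x)=\{e^{-x^\T\beta/(1-k)}\vee w_-\}\wedge w_+,
\]
where $w_-=(\varepsilon_2^{-1}-1)^{1/(1-k)}$ and $w_+=(\varepsilon_1^{-1}-1)^{1/(1-k)}$. Set $K_0=w_+/w_-$ and $\hat w_i=w_{\hat\beta}(x_i)$. Hypothesis $j$ is rejected when $p_j\le\hat t_j\wedge\gamma$, where
\begin{equation}\label{eq-t}
\hat t_j=\hat w_j\Big/\Big\{\frac{\sum_{i=1}^m y_i\hat w_i}{\alpha(1-\gamma)}\vee\varepsilon\Big\}.
\end{equation}
Here $\varepsilon>0$ is a small constant, equal to $(\varepsilon/k)^{1/(1-k)}$ in the original notation.

\section{FWER control}

\subsection{Finite-sample control under independence}

\begin{assumption}\label{ass-null}
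Given all covariates and all non-null p-values, the null p-values are independent. Their conditional distribution functions $F_i$ depend on the conditioning variables only through $x_i$ and satisfy $F_i(t)\le t$.
\end{assumption}

This is the requirement on the null p-values behind (\ref{eq-old}). We have made explicit the conditioning on the covariates, which its proof uses.

Our first result allows $(\beta,k,\gamma)$ in (\ref{eq-t}) to be replaced by essentially arbitrary estimates.

\begin{assumption}\label{ass-cens}
There are constants $0<\eta\le\lambda<1$ such that:\\
(i) $F_i(t)\le F_i(\lambda)\,t/\eta$ for all $t\le\lambda$ and $i\in\MM$;\\
(ii) $(\hat\beta,\hat k,\hat\gamma)\in\mathbb R^d\times(0,1)\times[\lambda,1-\eta]$ is a function of $(x_i,p_i\vee\lambda)_{i\le m}$ and an independent random seed.
\end{assumption}

Part (i) always holds for uniform nulls, and for the uniformly conservative nulls of \citet{ZSS}. It also holds for any super-uniform nulls with $F_i(\lambda)\ge\eta$. The procedure of Section~\ref{sec-proc} satisfies (ii) with $\lambda=\gamma$ and any $\eta\le\gamma\wedge(1-\gamma)$. Define
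\[
\hat K=m_0\max_{i\in\MM}\hat w_i\Big/\sum_{i\in\MM}\hat w_i .
\]
For fixed $k$ we always have $\hat K\le K_0$. If $\hat k\le\bar k<1$, the same holds with $K_0$ evaluated at $\bar k$.

\begin{theorem}\label{thm-finite}
There are absolute constants $C_1$ and $C_2$ with the following property. Suppose Assumptions~\ref{ass-null} and~\ref{ass-cens} hold, let $K\ge2$, and put
\[
\delta=\frac{dK\log K}{\eta\, m_0}.
\]
If $\delta\le1/C_1$, then
\begin{equation}\label{eq-main}
\FWER\le1-e^{-\alpha}+C_1\alpha\sqrt\delta+e^{-1/(C_1\delta)}+\PP(\hat K>K).
\end{equation}
In particular, if $\hat K\le K$ almost surely, then
\begin{equation}\label{eq-thr}
\FWER\le\alpha\qquad\text{whenever}\qquad m_0\ge C_2\,\frac{dK\log K}{\eta\,\alpha^2}.
\end{equation}
\end{theorem}

The covariates may be heavy-tailed or dependent, $d$ may be proportional to $m_0$, and $m_0/m$ may be small. The estimate may be a local maximum, or an EM iterate started from the censored data, and $k$ and $\gamma$ may be data-driven. For uniform nulls, (\ref{eq-thr}) even permits $\lambda$ of order $1/m_0$. The expected number of null p-values that must be hidden from the estimator therefore need not grow with $m$.

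The proof conditions on the censored p-values, as in \citet{LB} and \citet{IH}. The conditional mean of $V$ is then at most $\alpha$ times a ratio of two averages, and these concentrate uniformly over all candidate weights. Conditional independence turns $\alpha$ into $1-e^{-\alpha}$, as in the correction of \citet{Sidak}. The gain, of order $\alpha^2$, absorbs the overfitting. The next theorem shows that this argument loses only a constant, even for the quasi-MLE.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c_1>0$ with the following property. Let $d\ge3$, $\gamma\le1/2$, $K_0\ge2$ and $\varepsilon\le w_-$, and suppose $\delta=dK_0\log K_0/(\gamma m)\le c_1$. Then there are nonrandom covariates and a finite set $\BB$ such that, when all $m$ p-values are null, independent and uniform, the procedure of Section~\ref{sec-proc} has
\[
\FWER\ge1-e^{-\alpha}+c_1\alpha\sqrt\delta .
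\]
In particular, $\FWER>\alpha$ if $\alpha^2/(4c_1^2)\le\delta\le c_1$.
\end{theorem}

Hence, for all $\alpha$ below an absolute constant, the threshold (\ref{eq-thr}) has the correct order jointly in $d$, $K$, $\eta$ and $\alpha$.

\begin{example}\label{ex}\rm
Let all p-values be null, independent and uniform, and independent of i.i.d.\ covariates that include an intercept. Since $\mu_\beta(x)<1-\gamma=\E y_i$, the function $\E l(\beta;z_i)$ is strictly increasing in the intercept. It has no interior maximizer, so (\ref{eq-old}) does not apply. Theorem~\ref{thm-finite} applies with $\eta=\gamma\wedge(1-\gamma)$.
\end{example}

\subsection{Control under weak dependence}

From now on $\hat\beta$ is the quasi-MLE, and $d$, $\alpha$, $\BB$ and all tuning constants are fixed. The law of the data may change with $m$. Let $v_i=p_i$ for $i\in\MM$ and $v_i=y_i$ otherwise. Consider the past $(x_i,v_i)_{i\le j}$ and the future $(x_i,v_i)_{i\ge j+\ell}$. The strong mixing coefficient $\mathfrak a(\ell)$ is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over past events $A$ and future events $A'$. The $\beta$-mixing coefficient $\mathfrak b(\ell)$ is the total variation distance between the joint law of past and future and the product of their laws. In both definitions we also take the supremum over $j$ and $m$.

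\begin{assumption}\label{ass-basic}
We have $\PP(p_i\le t\mid x_i)\le t$ for $i\in\MM$, $\liminf m_0/m>0$, and
\[
\lim_{R\to\infty}\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\PP(\|x_i\|>R)=0 .
\]
\end{assumption}

\begin{assumption}\label{ass-id}
The function $m^{-1}\E L_m$ converges uniformly on $\BB$ to a continuous function $\mathcal L$ with a unique maximizer $\beta^*$.
\end{assumption}

Assumption~\ref{ass-id} combines Assumptions 3 and 4 of \citet{ZZC}.

\begin{theorem}\label{thm-dep}
Suppose Assumption~\ref{ass-basic} and one of the following conditions hold:\\
(i) $\mathfrak a(\ell)\to0$, and Assumption~\ref{ass-id} holds;\\
(ii) the covariates are nonrandom, $\mathfrak b(\ell)=O(\ell^{-\rho})$ for some $\rho>1$, and for some $\sigma>0$,
\begin{equation}\label{eq-var}
\mathrm{var}\Big(\sum_{i=1}^m u_iy_i\Big)\ge\sigma^2\sum_{i\in\MM}u_i^2\qquad\text{for all $m$ and all }u\in\mathbb R^m.
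\end{equation}
Then $\limsup_{m\to\infty}\FWER\le1-e^{-\alpha}$. In particular, $\FWER<\alpha$ for all large $m$.
\end{theorem}

Under the conditions of (\ref{eq-old}) the pairs $(x_i,v_i)$ are independent, so case (i) applies and removes the remainder. Case (ii) assumes nothing about the likelihood, and it can be applied conditionally on random covariates. It is the harder case, because $\hat\beta$ need not converge and a small p-value can influence it through neighbouring indicators. We show that likelihood maxima with different weights are separated by gaps of order $m^{1/2}$, whereas the small null p-values affect only $o(m^{1/2})$ indicators. Neither of the two conditions behind this argument can be omitted.

\begin{proposition}\label{prop-sharp}
Let $K_0\ge3$ and $\alpha\le1/3$. In each of the following cases there is a model with all hypotheses null, nonrandom $x_i\in\{-1,1\}$ and a fixed two-point set $\BB$, for which $\limsup\FWER>\alpha$:\\
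(a) the p-values are uniform, (\ref{eq-var}) holds, and $\mathfrak b(\ell)=O(\ell^{-1})$;\\
(b) the p-values are independent and super-uniform, and $\gamma\le1/6$.
\end{proposition}

Part (b) also shows that Assumption~\ref{ass-cens}(i) cannot be dropped from Theorem~\ref{thm-finite}.

\subsection{The order of the remainder}

Let $\hat t_j(p_{j\to a})$ be the threshold computed with $p_j$ replaced by $a$. The remainder in (\ref{eq-old}) is
\[
J_m=\sum_{j=1}^m\E\big|\hat t_j(p_{j\to0})-\hat t_j(p_{j\to1})\big| .
\]
It remains of interest because it also bounds the excess of $\E V$ over $\alpha$.

\begin{theorem}\label{thm-J}
Suppose that:\\
(i) Assumptions~\ref{ass-null} and~\ref{ass-id} hold, the $z_i$ are independent, and $\liminf m_0/m>0$;\\
(ii) $\beta^*$ is interior to $\BB$, and $\E\nabla^2L_m(\beta^*)\preceq-cmI$ for large $m$;\\
(iii) $\sup_{m,i}\E\|x_i\|^4<\infty$.\\
Then $J_m=O(\alpha/m)$ and $\E V\le\alpha+O(\alpha/m)$. There is a model with bounded i.i.d.\ covariates that satisfies (i)--(iii) and has $J_m\ge c\alpha/m$ for all large $m$.
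\end{theorem}

Conditions (i)--(iii) follow from those of (\ref{eq-old}), and the rate is faster for every $q$.

\section{Discussions}

Several questions remain. We have not optimized the constants in Theorem~\ref{thm-finite}, so it gives the order of the required sample size and not a numerical certificate for a given study. Mild winsorization makes $K_0$ large, in which case (\ref{eq-main}) should be used with a high-probability bound on $\hat K$. The theorem does not cover an EM algorithm whose output depends on a starting value computed from the smallest p-values. Theorem~\ref{thm-lower} uses a finite parameter set, and a smaller threshold may hold for the quasi-MLE over special convex sets. Finally, Theorem~\ref{thm-dep} is asymptotic and keeps $k$ and $\gamma$ fixed. A finite-sample version under dependence would be useful.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
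\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section~\ref{s-int} collects the published inequalities that we use and proves three lemmas. Sections~\ref{s-12}--\ref{s-4} prove the results of the main text in order.

\section{Intermediate results}\label{s-int}

We use four known facts.
\begin{itemize}
\item[(F1)] A class with VC-subgraph dimension $v\ge1$ and envelope $G$ has $L_2(Q)$ covering number at most $(e/r)^{Cv}$ at radius $r\|G\|_{L_2(Q)}$, for every probability measure $Q$ and $0<r\le1$. A fixed monotone transform of the linear functions on $\mathbb R^d$ has dimension at most $Cd$. Multiplication by a fixed function increases the dimension by at most a constant factor. See \citet[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{VW}.
\item[(F2)] If each of $X_1,\dots,X_N$ is a sum of independent centred terms bounded by $b$ and has variance at most $s^2$, then $(\E\max_jX_j^2)^{1/2}\le C\{s\sqrt{\log 2N}+b\log 2N\}$ \citep[Lemmas 2.2.9 and 2.2.10]{VW}.
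\item[(F3)] Let $Z=\sup_g|\sum_i\{g(W_i)-\E g(W_i)\}|$, where the $W_i$ are independent, $0\le g\le B$, and each sum has variance at most $s^2$. Then $\PP(Z\ge\E Z+t)\le\exp\{-t^2/(2s^2+4B\,\E Z+3Bt)\}$ \citep[Theorem 1.1]{KR}.
\item[(F4)] If $N\sim\mathrm{Bin}(n,\gamma)$, $\gamma\le1/2$ and $\sqrt{3\gamma n}\le t\le\gamma n/2$, then $\PP(N\ge\gamma n+t)\ge\exp\{-9t^2/(\gamma n)\}$ \citep{KY}.
\end{itemize}

The first lemma is a local maximal inequality of the kind in \citet{GK}. The resulting factor $K\log K$ parallels the relative approximation bound of \citet{LLS}. We include a proof because our variables are not identically distributed.

\begin{lemma}\label{lem-local}
Let $W_1,\dots,W_n$ be independent. Let $\mathcal G$ be a class of nonnegative functions with VC-subgraph dimension at most $v$ and envelope $G\le B$. Suppose $\sum_i\E g(W_i)\le1$ for all $g\in\mathcal G$, and $\sum_i\E G(W_i)^2\le2KB$ with $K\ge2$. Then $Z=\sup_{g}|\sum_i\{g(W_i)-\E g(W_i)\}|$ satisfies
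\[
\E Z\le C\{\sqrt{vB\log K}+vB\log K\}.
\]
\end{lemma}

\begin{proof}
Put $R^2=\sum_iG(W_i)^2$ and $s^2=\sup_g\sum_ig(W_i)^2$. Then $s\le R$ and $s^2\le B(1+Z)$. Symmetrization, Dudley's entropy integral and (F1) give
\[
\E Z\le C\sqrt v\,\E\int_0^s\sqrt{\log(eR/u)}\,du\le C\sqrt v\,\big[\E\{s^2\log(e^2R/s)\}\big]^{1/2},
\]
where the last step uses Jensen's inequality twice. Applying $\log x\le x$ to $x=R^2/(Ks^2)$ gives $s^2\log(e^2R/s)\le Cs^2\log K+R^2/K$. Hence $(\E Z)^2\le CvB\log K\,(1+\E Z)$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem-max}
Let $N_1,\dots,N_Q$ be independent $\mathrm{Bin}(n,\gamma)$ variables with $Q\ge2$, $\gamma\le1/2$ and $\gamma n\ge\log Q$. Then $\Delta=\max_sN_s-\gamma n$ satisfies $\E\Delta\ge c\sqrt{\gamma n\log Q}$ and $\E\Delta^2\le C\gamma n\log Q$.
\end{lemma}

\begin{proof}
The second bound follows from (F2). If $\log Q\ge27$, take $t=\sqrt{\gamma n\log Q}/3$ in (F4). Then $\PP(\Delta\ge t)\ge1-(1-1/Q)^Q\ge1-e^{-1}$, so
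\[
\E\Delta\ge(1-e^{-1})t-\E(\gamma n-N_1)_+\ge(1-e^{-1})t-\sqrt{\gamma n}/2\ge ct .
\]
If $\log Q<27$, put $X=N_1-N_2$. Then $\E X^2\ge\gamma n$ and $\E X^4\le C(\gamma n)^2$. By H\"older's inequality, $\E\Delta\ge\E|X|/2\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}/2\ge c\sqrt{\gamma n}$.
\end{proof}

For $u\in\mathbb R^m$ write $\|u\|_m=m^{-1/2}\|u\|$.

\begin{lemma}\label{lem-chain}
Let $S\subset\{1,\dots,m\}$. Let $(\xi_i)_{i\in S}$ be centred, bounded by one, and formed of independent blocks of size at most $h$, where $h\log^2m=o(m^{1/2})$. Put $\G_S(u)=m^{-1/2}\sum_{i\in S}u_i\xi_i$, and suppose $\mathrm{var}\,\G_S(u)\le C\|u\|_m^2$. Let $\mathcal A\subset[-C,C]^m$ have $\|\cdot\|_m$ covering number at most $(2/r)^C$ at each radius $r\le1$. Then for each fixed $r\in(0,1]$,
\[
\E\sup_{u\in\mathcal A,\ \|u\|_m\le r}|\G_S(u)|\le Cr\sqrt{\log(2/r)}+o(1).
\]
\end{lemma}

\begin{proof}
Starting from $\{0\}$, take nets of the index set at radii $r2^{-s}$ for $1\le s\le\lceil\log_2m\rceil$. The links between successive projections at level $s$ have bounded entries and norm at most $3r2^{-s}$. The logarithm of their number is at most $H_s=C\log(2^{s+1}/r)$. By (F2), applied to the block sums, level $s$ contributes at most $C(r2^{-s}\sqrt{H_s}+hm^{-1/2}H_s)$. The sum over $s$ is at most $Cr\sqrt{\log(2/r)}+O(hm^{-1/2}\log^2m)$. The residual after the last level is at most $m^{-1/2}$, since $|\G_S(u)|\le m^{1/2}\|u\|_m$.
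\end{proof}

\section{Proofs of Theorems \ref{thm-finite} and \ref{thm-lower}}\label{s-12}

All constants in this section are absolute.

\begin{proof}[Proof of Theorem~\ref{thm-finite}]
Condition on the covariates, the non-null p-values and the seed. All indices range over $\MM$. We may write $p_i=F_i^{-1}(U_i)$ with independent uniform $U_i$, so that $p_i\ge U_i$. Put $B=K/(\eta m_0)$ and note that $B\le2\delta$.

(i) \emph{Uniform concentration.} Let $\mathcal W$ be the set of vectors of the form
\[
f_i=(e^{\theta_0+x_i^\T\theta}\vee a)\wedge b,\qquad 0<a\le b,
\]
that satisfy $\sum_if_i=1$ and $\max_if_i\le K/m_0$. On $\{\hat K\le K\}$, the vector with entries $\hat f_i=\hat w_i/\sum_j\hat w_j$ belongs to $\mathcal W$, whatever the value of $\hat k$. Put $\zeta_i=\I(p_i\le\lambda)/\{F_i(\lambda)\vee\eta\}$, so that $\E\zeta_i\le1$ and $\zeta_i\le1/\eta$. Define
\[
Z_1=\sup_{f\in\mathcal W}\Big|\sum_if_i(\zeta_i-\E\zeta_i)\Big|,\qquad
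Z_2=\sup_{f\in\mathcal W,\ 0\le g\le1-\eta}\Big|\sum_if_i\frac{\I(U_i>g)}{1-g}-1\Big| .
\]

For $s>0$, the inequality $s<f_i$ is a fixed Boolean combination of three half-spaces in $(x_i,\log s)$. The factor $1/(1-g)$ can be absorbed into $(a,b,\theta_0)$, and $\I(U_i>g)$ adds one half-space. The factor $\zeta_i$ is a fixed function of $W_i=(i,U_i)$. Hence both classes of summands have VC-subgraph dimension at most $Cd$.

The two classes have envelopes $K\zeta_i/m_0$ and $K/[m_0\{(1-U_i)\vee\eta\}]$, both at most $B$. Since $\E\zeta_i^2\le1/\eta$ and $\E\{(1-U_i)\vee\eta\}^{-2}\le2/\eta$, Lemma~\ref{lem-local} applies. For small $\delta$ it gives the first of the bounds
\begin{equation}\label{eq-Z}
\E Z_1+\E Z_2\le C\sqrt\delta\le1/4,\qquad \PP(Z_2>1/2)\le e^{-1/(60B)} .
\end{equation}
The second is (F3) with $s^2=B$ and $t=1/4$. We may also assume $B\le1/4$.

(ii) \emph{The conditional error rate.} Let $\mathcal F$ be generated by the variables $p_i\vee\lambda$. The thresholds are $\mathcal F$-measurable because $\hat\gamma\ge\lambda$, and the null p-values are independent given $\mathcal F$. Therefore
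\[
\PP(V\ge1\mid\mathcal F)=1-\prod_j(1-r_j),\qquad r_j=\PP(p_j\le\hat t_j\wedge\hat\gamma\mid\mathcal F).
\]
We bound this random variable pointwise on $\Omega=\{\hat K\le K,\ Z_2\le1/2\}$. Dropping the non-null terms from (\ref{eq-t}) and using $y_i\ge\I(U_i>\hat\gamma)$ gives
\[
\hat t_j\le\frac{\alpha\hat f_j}{1-Z_2}\le2\eta B<\lambda .
\]
By Assumptions~\ref{ass-null} and~\ref{ass-cens}(i), it follows that
\[
r_j\le\I(p_j\le\lambda)\frac{F_j(\hat t_j)}{F_j(\lambda)}\le\zeta_j\hat t_j\le2B,
\]
with $0/0=0$. Since $-\log(1-r)\le r/(1-r)$,
\[
-\sum_j\log(1-r_j)\le\frac{\alpha(1+Z_1)}{(1-Z_2)(1-2B)}\le\alpha+C\alpha(Z_1+Z_2+B).
\]
Thus $\PP(V\ge1\mid\mathcal F)\le1-e^{-\alpha}+C\alpha(Z_1+Z_2+B)+\I(\Omega^c)$ everywhere. Taking expectations and using (\ref{eq-Z}) proves (\ref{eq-main}).

Finally, $\alpha-(1-e^{-\alpha})\ge\alpha^2/3$ and $e^{-1/(C_1\delta)}\le C_1\delta$. If $\delta\le\alpha^2/C_2$ with $C_2$ large, then $C_1\alpha\sqrt\delta+C_1\delta\le\alpha^2/3$. This proves (\ref{eq-thr}).
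\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
(i) \emph{The design.} Put $D=\lfloor d/3\rfloor$, $Q=\lceil K_0\rceil$ and $n=\lfloor m/(DQ)\rfloor$. For small $\delta$, up to absolute constants,
\begin{equation}\label{eq-sizes}
\log Q/(\gamma n)\asymp\delta,\qquad (K_0-1)Dn\asymp m .
\end{equation}
Form $D$ groups, each made of $Q$ cells of size $n$ with labels $s=1,\dots,Q$. Put the remaining hypotheses in group 1 with label $s=0$. A hypothesis in group $g$ with label $s$ has $(1,s,s^2)$ in its $g$th triple of covariates and zero elsewhere. For each $(s_1,\dots,s_D)\in\{1,\dots,Q\}^D$, let $\BB$ contain one vector $\beta$ such that $x^\T\beta=M\{2(s-s_g)^2-1\}$ in group $g$. This equals $-M$ on the selected cells $(g,s_g)$ and is at least $M$ elsewhere.

Let $N_{gs}$ count the p-values at most $\gamma$ in cell $(g,s)$. As $M\to\infty$, $L_m(\beta)$ converges to a term free of $\beta$ plus
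\[
\log\Big\{\frac{\gamma^k(1-\gamma)}{\gamma(1-\gamma^k)}\Big\}\sum_gN_{gs_g},
\]
and the logarithm is positive. There are finitely many $y$ and $\beta$. We can therefore fix $M$ so large that the quasi-MLE always selects a cell with the largest count in each group, and that the weights are $w_+$ on the selected cells and $w_-$ elsewhere.

(ii) \emph{The overfitting.} The total weight is $w_-W$, where $W=m+(K_0-1)Dn\le2m$. Define $T$ by $\sum_i\hat w_i(1-y_i)=\gamma w_-W(1+T)$. Then
\[
\gamma WT=\sum_{i=1}^m(1-y_i-\gamma)+(K_0-1)\sum_{g=1}^D\Big(\max_{1\le s\le Q}N_{gs}-\gamma n\Big).
\]
Lemma~\ref{lem-max} and (\ref{eq-sizes}) give $\E T\ge c\sqrt\delta$ and $\E T^2\le C\delta$.

(iii) \emph{The error rate.} Suppose $|T|\le1/2$. Then $\sum_i\hat w_iy_i=w_-W(1-\gamma-\gamma T)\ge(1-\gamma)w_-m/2$. So the floor $\varepsilon$ in (\ref{eq-t}) is inactive, and $\hat t_j\le2K_0/m\le\gamma$. Given $y$, the p-values with $y_j=0$ are independent and uniform on $[0,\gamma]$. Hence $\PP(V\ge1\mid y)\ge1-e^{-\Lambda}$, where
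\[
\Lambda=\sum_j\frac{(1-y_j)\hat t_j}{\gamma}=\frac{\alpha(1+T)}{1-\gamma T/(1-\gamma)}\ge\alpha\Big(1+\frac T{1-\gamma}\Big)\ge0 .
\]
Taylor's theorem now gives
\[
\PP(V\ge1\mid y)\ge1-e^{-\alpha}+\frac{\alpha e^{-\alpha}T}{1-\gamma}-8\alpha T^2 .
\]
This also holds for $|T|>1/2$, because the right side is then at most $\alpha(1+2|T|-8T^2)<0$. Taking expectations gives $\FWER\ge1-e^{-\alpha}+c\alpha\sqrt\delta-C\alpha\delta$, which proves the bound for small $c_1$. The last claim follows from $1-e^{-\alpha}>\alpha-\alpha^2/2$.
\end{proof}

\section{Proofs of Theorem \ref{thm-dep} and Proposition \ref{prop-sharp}}\label{s-3}

\begin{proof}[Proof of Theorem~\ref{thm-dep} in case (i)]
For uniformly bounded functions $g_i$, the covariance of $g_i(z_i)$ and $g_j(z_j)$ is at most $C\mathfrak a(|i-j|)$ in absolute value when $i\ne j$. By Chebyshev's inequality,
\begin{equation}\label{eq-lln}
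\sum_i\{g_i(z_i)-\E g_i(z_i)\}=o_{\PP}(m).
\end{equation}
The function $l$ is bounded, and it is $CR$-Lipschitz in $\beta$ on $\{\|x\|\le R\}$. Applying (\ref{eq-lln}) on a finite net of $\BB$ and then letting $R\to\infty$ gives $\sup_\BB|L_m-\E L_m|=o_\PP(m)$. By Assumption~\ref{ass-id}, $\hat\beta\to\beta^*$ in probability.

Fix $\nu\in(0,1)$. Let $\overline w(x)$ and $\underline w(x)$ be the supremum and infimum of $w_\beta(x)$ over $\|\beta-\beta^*\|\le r$, and put $W=\sum_{i\in\MM}\E\underline w(x_i)\ge cm$. We have $\overline w(x)-\underline w(x)\le C(1\wedge r\|x\|)$. By Assumption~\ref{ass-basic}, we can thus fix $r>0$ such that $\sum_{i\in\MM}\E\overline w(x_i)\le(1+\nu)W$ for large $m$. For null $i$ we have $\E\{y_i\underline w(x_i)\}\ge(1-\gamma)\E\underline w(x_i)$. So by (\ref{eq-lln}), with probability tending to one,
\[
\hat t_j\le\bar t_j=\alpha(1+\nu)\overline w(x_j)/W\qquad\text{for all }j .
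\]
The events $A_j=\{p_j\le\bar t_j\}$, $j\in\MM$, satisfy $\PP(A_j)\le C/m$ and $\sum_j\PP(A_j)\le\alpha(1+\nu)^2$.

We finish with the blocking argument of \citet{Lead}. Split the indices into $n$ consecutive blocks $I_1,\dots,I_n$ of length at most $\lceil m/n\rceil$, and discard the last $\ell$ indices of each. For large $n$ and $m$,
\[
\PP(\text{no }A_j\text{ occurs})\ge\prod_{b=1}^n\Big\{1-\sum_{j\in I_b\cap\MM}\PP(A_j)\Big\}-n\mathfrak a(\ell)-\frac{Cn\ell}m .
\]
The product is at least $\exp\{-\alpha(1+\nu)^2/(1-C/n)\}$. Let $m\to\infty$, $\ell\to\infty$, $n\to\infty$ and $\nu\to0$, in that order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-dep} in case (ii)]
Put $\xi_i=y_i-\E y_i$ and define $\G_S$ as in Lemma~\ref{lem-chain}. Since $\sum_\ell\mathfrak b(\ell)<\infty$, we have $\mathrm{var}\,\G_S(u)\le C\|u\|_m^2$. Write
\[
\Phi(\beta)=\{\phi(x_i^\T\beta)\}_{i\le m},\qquad f_j(\beta)=\frac{w_\beta(x_j)}{\sum_{i\in\MM}w_\beta(x_i)},\qquad \|u\|_0^2=\frac1m\sum_{i\in\MM}u_i^2 .
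\]
By (F1), the vectors $\Phi(\beta)$ and the weight vectors satisfy the covering condition of Lemma~\ref{lem-chain}. So do their differences, and their restrictions to any set of indices. Fix small $\nu,\kappa\in(0,1)$ and put $t_0=2K_0/m_0$. The proof has four steps.

\emph{Step 1: reduction to independent blocks.} Choose $1/(1+\rho)<\theta_2<\theta_1<1/2$. Split the indices into alternating long and short blocks of lengths $h=\lceil m^{\theta_1}\rceil$ and $\ell=\lceil m^{\theta_2}\rceil$; the last block may be incomplete. Let $I$ be the union of the long blocks, so that $|I^c|=o(m)$. Detaching one block at a time \citep[as in][]{Yu} shows that the joint law of the long blocks is within $(m/h)\mathfrak b(\ell)=o(1)$ in total variation of the product of their laws. The same is true of the short blocks. The upper and lower variance bounds hold within each block, so they persist under the product laws.

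The restriction of $\Phi(\beta)$ to $I^c$ has $\|\cdot\|_m$ norm $o(1)$, uniformly in $\beta$. Lemma~\ref{lem-chain}, applied separately to $I$ and $I^c$ and with the weights rescaled by $w_+$, therefore gives
\begin{equation}\label{eq-short}
\sup_\beta|\G_{I^c}\{\Phi(\beta)\}|=o_\PP(1),\qquad \sup_\beta\Big|\sum_{i\in\MM}w_\beta(x_i)\xi_i\Big|=O_\PP(m^{1/2}).
\end{equation}
With the nonrandom function $\psi_m=m^{-1/2}\E L_m$, define
\[
\Lambda(\beta)=\G_I\{\Phi(\beta)\}+\psi_m(\beta),\qquad \BB_\kappa=\{\beta\in\BB:\Lambda(\beta)\ge\max_\BB\Lambda-\kappa\}.
\]
Note that $m^{-1/2}L_m(\beta)=\Lambda(\beta)+\G_{I^c}\{\Phi(\beta)\}$. By (\ref{eq-short}), with probability tending to one, $\hat\beta\in\BB_\kappa$ and $\hat t_j\le\alpha(1+\nu)f_j(\hat\beta)\le t_0$ for all $j$. The probability that a null p-value in $I^c$ is at most $t_0$ is $o(1)$. Hence $\FWER\le\PP(E)+o(1)$, where
\[
E=\{p_j\le\alpha(1+\nu)f_j(\beta)\text{ for some }j\in\MM\cap I\text{ and }\beta\in\BB_\kappa\}.
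\]
This event depends on the long blocks only. From now on we take them to be independent.

\emph{Step 2: near-maximizers are close.} Let $\Gamma$ be the event that $\|\Phi(\beta)-\Phi(\beta')\|_0\le\nu$ for all $\beta,\beta'\in\BB_\kappa$. We claim that
\begin{equation}\label{eq-diam}
\limsup_m\PP(\Gamma^c)\le C_\nu\kappa ,
\end{equation}
with $C_\nu$ free of $\kappa$. The idea goes back to the uniqueness of Gaussian maximizers in \citet{KP}; see \citet{BFS} for related anti-concentration bounds.

Partition $\BB$ into at most $N_\nu$ cells whose images under $\Phi$ have $\|\cdot\|_m$ diameter at most $\nu/4$. The number $N_\nu$ does not depend on $m$. Call two cells $A,A'$ separated if there are $\beta_1\in A$ and $\beta_2\in A'$ with $\|\Phi(\beta_1)-\Phi(\beta_2)\|_0>\nu$. On $\Gamma^c$, some separated pair has $|\Delta|\le\kappa$, where $\Delta=\sup_A\Lambda-\sup_{A'}\Lambda$. Fix a separated pair and nonrandom witnesses $\beta_1,\beta_2$.

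For a fixed $r\le\nu/16$, let $\Phi_r(\beta)$ be a point nearest to $\Phi(\beta)$ in an $r$-net of $\Phi(\BB)$ whose size is bounded in $m$. Define $\Delta_r$ like $\Delta$, with $\G_I\{\Phi_r(\beta)\}$ in place of $\G_I\{\Phi(\beta)\}$ and $\psi_m$ unchanged. By Lemma~\ref{lem-chain} and Markov's inequality,
\begin{equation}\label{eq-net}
\PP(|\Delta|\le\kappa)\le\PP(|\Delta_r|\le2\kappa)+C\kappa^{-1}r\sqrt{\log(2/r)}+o(1).
\end{equation}

The values of $\G_I$ on the net form a vector of bounded dimension and bounded covariance. It is a sum of independent centred terms of size $O(hm^{-1/2})=o(1)$. By the Lindeberg theorem along subsequences, its bounded Lipschitz distance from the centred Gaussian vector with the same covariance tends to zero. Whatever $\psi_m$ is, $\Delta_r$ is a 2-Lipschitz function of this vector in the maximum norm. Thus
\begin{equation}\label{eq-clt}
\PP(|\Delta_r|\le2\kappa)\le\PP(|\Delta_r^*|\le3\kappa)+o(1),
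\end{equation}
where $\Delta_r^*$ is obtained by replacing $(\xi_i)_{i\in I}$ with a centred Gaussian vector $g$ having the same covariance $\Sigma$.

Let $e$ equal $\{\Phi(\beta_1)-\Phi(\beta_2)\}/\|\Phi(\beta_1)-\Phi(\beta_2)\|_0$ on $\MM\cap I$ and zero elsewhere. Then $\|e\|_m\le1$, and (\ref{eq-var}) gives $\Sigma\succeq\sigma^2ee^\T/m$. We may therefore write $g=g'+\sigma\chi m^{-1/2}e$, with $\chi$ standard normal and independent of $g'$. Since $|I^c|=o(m)$, for large $m$ and all $\beta\in A$, $\beta'\in A'$,
\[
m^{-1}\{\Phi_r(\beta)-\Phi_r(\beta')\}^\T e\ge\nu-o(1)-\nu/2-2r\ge\nu/4 .
\]
Given $g'$, the variable $\Delta_r^*$ is thus increasing in $\chi$ with slope at least $\sigma\nu/4$. Hence $\PP(|\Delta_r^*|\le3\kappa)\le10\kappa/(\sigma\nu)$. Insert this into (\ref{eq-net}) and (\ref{eq-clt}), and sum over at most $N_\nu^2$ pairs. Letting $m\to\infty$ and then $r\to0$ proves (\ref{eq-diam}).

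\emph{Step 3: an envelope for nearby weights.} Define
\[
\bar f_j(\beta')=\sup\{f_j(\beta):\beta\in\BB,\ \|\Phi(\beta)-\Phi(\beta')\|_0\le\nu\}.
\]
We claim that
\begin{equation}\label{eq-env}
\limsup_m\sup_{\beta'\in\BB}\sum_{j\in\MM}\bar f_j(\beta')\le1+\omega(\nu),\qquad\text{where }\omega(\nu)\to0\text{ as }\nu\to0 .
\end{equation}
Take $\beta$ as in the supremum and put $u=w_\beta-w_{\beta'}$. The weight $w_\beta(x)$ is a Lipschitz function of $\phi(x^\T\beta)$, so $\sum_{i\in\MM}u(x_i)^2\le Cm\nu^2$. Since $\BB$ is compact, $u$ is also $C$-Lipschitz in $x$. Partition $\{\|x\|\le R\}$ into $Q=Q(R,s)$ sets of diameter at most $s$. Suppose the null covariate $x_j$ lies in a set containing $n$ null covariates. Averaging over them gives $|u(x_j)|\le Cs+C\nu\sqrt{m/n}$. By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{j\in\MM}\sup_\beta|u(x_j)|\le Cs+C\nu\sqrt Q+\frac Cm\#\{j:\|x_j\|>R\}.
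\]
The right side vanishes on taking $\limsup_m$, then $\nu\to0$, and then $s\to0$ and $R\to\infty$. The denominator of $f_j(\beta')$ is at least $cm$ and differs from that of $f_j(\beta)$ by at most $C\nu m$. This proves (\ref{eq-env}).

\emph{Step 4: decoupling the small p-values.} Let $E_b$ be the event that long block $b$ contains a null p-value at most $t_0$. Then $\PP(E_b)\le ht_0=o(1)$ and $\sum_b\PP(E_b)\le2K_0$. Generate each block from three independent variables: an indicator $\iota_b$ with mean $\PP(E_b)$, a draw $v_b'$ from the law of the block given $E_b$, and a draw $\tilde v_b$ from its law given $E_b^c$. The block equals $v_b'$ if $\iota_b=1$ and $\tilde v_b$ otherwise.

Let $\tilde\Lambda$ be $\Lambda$ computed from $\tilde v=(\tilde v_b)$ with the same centring constants, and let $\tilde\beta$ be a maximizer of $\tilde\Lambda$. Then
\[
\sup_\BB|\Lambda-\tilde\Lambda|\le Chm^{-1/2}\sum_b\iota_b=o_\PP(1),
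\]
so $\PP(\tilde\beta\in\BB_\kappa)\to1$. On $E\cap\Gamma\cap\{\tilde\beta\in\BB_\kappa\}$, some $j\in\MM\cap I$ satisfies
\[
p_j\le\tilde t_j=\alpha(1+\nu)\bar f_j(\tilde\beta).
\]

For nonrandom $t_j\le t_0$, the event that $p_j\le t_j$ for some null $j$ in block $b$ is determined by $(\iota_b,v'_b)$. These events are therefore independent of each other and of $\tilde v$. Each has probability at most the sum of $t_j$ over the nulls in its block. The thresholds $\tilde t_j$ are at most $t_0$ and depend only on $\tilde v$, so we may condition on $\tilde v$. Using (\ref{eq-diam}), (\ref{eq-env}) and $ht_0\to0$, we obtain
\[
\limsup_m\FWER\le1-\exp[-\alpha(1+\nu)\{1+\omega(\nu)\}]+C_\nu\kappa .
\]
Let $\kappa\to0$ and then $\nu\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
It suffices to treat large even $m$. Let $x_i=1$ on the first half of the indices and $x_i=-1$ on the second. Let $\BB=\{-M,M\}$, with $M$ so large that the two weights are $w_-$ and $w_+$. Write $Y_+$ and $Y_-$ for the sums of $y_i$ over the two halves. Then
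\[
L_m(M)-L_m(-M)=\{\phi(M)-\phi(-M)\}(Y_+-Y_-),
\]
so the quasi-MLE gives weight $w_+$ to a half with the smaller sum. Call this half selected. Since $\alpha\le1/3$, we can choose $\theta<5\alpha/4$ with $1-e^{-\theta}>\alpha$. Put $t_0=\theta/m$.

(a) Fix $A\ge1$, and put $h=\lceil A\sqrt m\rceil$ and $q=ht_0$. Split each half into independent consecutive blocks of length $h$, and give the leftover indices independent uniform p-values. Each block is special with probability $q$. In a special block, one uniformly chosen p-value is uniform on $[0,t_0]$, and the others are independent and uniform on $(t_0,\gamma]$. In any other block the p-values are i.i.d. Each is uniform on $(t_0,\gamma]$ with probability $(\gamma-q)/(1-q)$, and uniform on $(\gamma,1]$ otherwise. The three intervals receive total masses $t_0$, $\gamma-t_0$ and $1-\gamma$, so every $p_i$ is uniform.

Given which blocks are special, the $y_i$ are independent, with variances bounded below outside the special blocks. This gives (\ref{eq-var}). Past and future are independent at lags $\ell\ge h$. At smaller lags only one block links them, and its law is within $q$ of a product law in total variation. The mixing coefficient is then at most $3q\le C/h\le C/\ell$.

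We have $Y_\pm/m\to(1-\gamma)/2$ in probability. On the selected half, therefore, $m\hat t_j\to2\alpha K_0/(K_0+1)>\theta$. The probability that some block is special tends to $1-e^{-\theta}$. If both halves contain a special block, so does the selected half. Suppose only one half does. Then the sum of $y_i$ over the other half, minus the sum over this half, has conditional mean at least $(1-\gamma)h$ and variance at most $m/4$. By Chebyshev's inequality,
\[
\liminf\FWER\ge(1-e^{-\theta})\Big\{1-\frac1{4(1-\gamma)^2A^2}\Big\}
\]
along even $m$. This exceeds $\alpha$ for large $A$.

(b) Independently for each $i$, let $p_i$ be uniform on $[0,t_0]$ with probability $t_0$, and equal to one otherwise. These p-values are super-uniform. If any of them is at most $t_0$, the selected half contains such a p-value. On that half, $m\hat t_j\to2(1-\gamma)\alpha K_0/(K_0+1)\ge5\alpha/4>\theta$ in probability. Hence $\FWER\to1-e^{-\theta}>\alpha$.
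\end{proof}

\section{Proof of Theorem \ref{thm-J}}\label{s-4}

\begin{proof}
Fix $j$. For $a=0,1$, write $L^a$, $\beta^a$ and $t_j^a$ for the quasi-likelihood, its maximizer and the $j$th threshold when $y_j=a$. Note that
\begin{equation}\label{eq-flip}
L^1(\beta)-L^0(\beta)=\phi(x_j^\T\beta).
\end{equation}
We first recall the argument of Proposition~1 of \citet{ZZC}. Given all other data, a null $j$ is rejected with probability at most $t_j^0$, and $y_j\hat t_j/(1-\gamma)$ has mean at least $t_j^1$. Since $\sum_jy_j\hat t_j\le\alpha(1-\gamma)$, we get $\E V\le\alpha+J_m$.

(i) \emph{A good event.} We have $\nabla^2l(\beta;z)=H(x^\T\beta,y)xx^\T$, where $H$ is bounded and Lipschitz in its first argument. Let $U\subset\BB$ be the open ball of radius $r$ about $\beta^*$. On $U$, the matrix $\nabla^2l(\beta;z_i)$ differs from $\nabla^2l(\beta^*;z_i)$ by at most $C\|x_i\|^2(1\wedge r\|x_i\|)$. This variable has mean at most $Cr$ and bounded variance. Fix $r$ small. By Chebyshev's inequality, outside an event of probability $O(1/m)$,
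\[
\nabla^2L_m\preceq-cmI\ \text{ on }U,\qquad \sum_i\|x_i\|\le Cm .
\]
Changing $y_j$ alters the Hessian by at most $C\|x_j\|^2$, and this exceeds $cm/2$ with probability $O(m^{-2})$.

Next, $l$ is bounded and $C\|x\|$-Lipschitz in $\beta$. Chebyshev's inequality on a finite net gives $\PP(\sup_\BB|m^{-1}L_m-\mathcal L|>s)=O(1/m)$ for each fixed $s>0$. By (\ref{eq-flip}), $|L^a-L_m|\le C$. Assumption~\ref{ass-id} then places both $\beta^a$ in $U$, outside an event of probability $O(1/m)$.

Thus there is an event $\Omega_j$ with $\PP(\Omega_j^c)\le C/m$, uniformly in $j$, on which $\sum_i\|x_i\|\le Cm$, both $\beta^a$ lie in $U$, and both $L^a$ are $cm$-strongly concave on $U$. The first-order conditions and (\ref{eq-flip}) give, on $\Omega_j$,
\[
cm\|\beta^0-\beta^1\|\le\|\nabla L^0(\beta^1)\|\le C\|x_j\| .
\]

(ii) \emph{The upper bound.} By Hoeffding's inequality, the event $\Omega_j'=\{\sum_{i\ne j}y_i\ge(1-\gamma)m_0/2\}$ fails with probability at most $e^{-cm}$ for large $m$. On $\Omega_j'$ the floor in (\ref{eq-t}) is inactive for large $m$, and $t_j^a\le C\alpha/m$. The weight $w_\beta(x)$ is $C\|x\|$-Lipschitz in $\beta$. So on $\Omega_j\cap\Omega_j'$,
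\[
|t_j^0-t_j^1|\le\frac{C\alpha}m\Big\{\Big(\|x_j\|+\frac1m\sum_i\|x_i\|\Big)\|\beta^0-\beta^1\|+\frac1m\Big\}\le\frac{C\alpha(1+\|x_j\|^2)}{m^2}.
\]
The event $\Omega_j^c\cap\Omega_j'$ contributes at most $C\alpha/m^2$ to $\E|t_j^0-t_j^1|$. Off $\Omega_j'$ we use $t_j^a\le w_+/\varepsilon$. Summing over $j$ gives $J_m\le C\alpha/m+Cme^{-cm}$.

(iii) \emph{The lower bound.} Let all p-values be null, independent and uniform. Let the $x_i$ be independent symmetric signs, independent of the p-values, and let $\BB=[-1,1]$. Then $\mathcal L(\beta)=[\Psi\{\pi_\beta(1)\}+\Psi\{1-\pi_\beta(1)\}]/2$ for a function $\Psi$ with $\Psi''<0$. So $\beta^*=0$ is the unique maximizer, $\mathcal L''(0)<0$, and conditions (i)--(iii) hold.

Adding the optimality inequalities for $\beta^0$ and $\beta^1$ and using (\ref{eq-flip}) gives $x_j\beta^1\ge x_j\beta^0$. For each $i$, the ratio $w_\beta(x_i)/w_\beta(x_j)$ is nondecreasing in $x_j\beta$. Hence the quantities
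\[
D^a=a+\sum_{i\ne j}y_i\,w_{\beta^a}(x_i)/w_{\beta^a}(x_j)
\]
satisfy $D^0+1\le D^1\le K_0m$. On $\Omega_j'$ we have $t_j^a=\alpha(1-\gamma)/D^a$, so $t_j^0-t_j^1\ge\alpha(1-\gamma)/(K_0m)^2$. Taking expectations and summing over $j$ gives $J_m\ge c\alpha/m$.
\end{proof}

\end{document}
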